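# Sharp Rates for ReLU Generators and the Exact Benefit of Extra Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a ReLU network can turn $n$ uniform random variables into a smooth distribution on $\mathbb R^d$ when $n\ge d$.

1. With $D\ge2$ layers of width $w$, followed if $d\ge2$ by one layer of width $O(d^2)$, the best Wasserstein error has order $w^{-nD(n-d+2)}$. The bounds match up to constants for each target in a class that includes Gaussian mixtures.
2. The exponent is quadratic in the noise dimension. By comparison, a smooth nonlinear transport map cannot be approximated faster than $w^{-2D}$.
3. At unrestricted depth, generating a standard normal to error $\epsilon$ takes $\Theta(n^{-1}\log(1/\epsilon))$ units, for $n$ up to nearly $\sqrt{\log(1/\epsilon)}$.

The main technical step is to use triangle waves to split the noise into independent digits, so that the resolutions supplied by all layers and all noise coordinates multiply.

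## 1 Introduction

A generative network produces samples by applying a function to simple noise. Its designer chooses a width, a depth and a noise dimension $n$. Approximation theory has a good deal to say about the first two choices. About the third, it mainly says that very little noise suffices: a scalar can be transformed into distributions of any dimension $d$ [1, 2, 3, 4]. For instance, [3] obtains Wasserstein error $O((w^2D)^{-1/d})$ for compactly supported targets at width $w$ and depth $D$. These results do not say what can be gained from noise in excess of the output dimension.

For smooth targets, a standard method is to fix a smooth transport map and approximate it by a network, as in [5]. A nonlinear smooth map cannot be approximated faster than $w^{-2D}$ [6, 7, 8], so guarantees of this kind stop at the exponent $2D$, whatever the value of $n$. A generator, however, only needs the right output law. It does not have to be close to any smooth map.

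The closest earlier work is that of Bailey and Telgarsky [1], who posed the problem of relating the size of a generator to its noise dimension. For $n<d$ they gave a space-filling construction and a lower bound. For generating a normal variable from a uniform one, they gave a network of size polylogarithmic in $1/\epsilon$ and a logarithmic lower bound, leaving a gap. For $n>d$ they examined sums of uniforms and the Box–Muller transform, without determining the optimal trade-off.

We determine this trade-off. At fixed depth the optimal exponent is $nD(n-d+2)$. For a one-dimensional target, one, two and three noise coordinates therefore give the exponents $2D$, $6D$ and $12D$. Even at $n=d$ the exponent is $2dD$, which is $d$ times the transport-map exponent. At unrestricted depth we close the gap in [1] and show that $n$ noise coordinates divide the required size by $n$. In particular, a normal variable can be generated with $\tilde O(\sqrt{\log(1/\epsilon)})$ nodes, inputs included.

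**Organization.** Section 2 sets up the problem and Section 3 describes the construction informally. Section 4 states three theorems. Section 5 collects the lemmas, and Sections 6, 7 and 8 prove the theorems in order.

## 2 Notation, Problem Setup, and Regular Densities

**Notation.** Let $\sigma(t)=\max(t,0)$, applied coordinatewise. A *generator* is a map
$$G=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1$$
on $[0,1]^n$, where the $A_l$ are affine with arbitrary real weights. Its widths $w_1,\dots,w_L$ are the output dimensions of $A_1,\dots,A_L$, and its size is $N=\sum_l w_l$. We write $\nu_G$ for the law of $G(U)$, with $U$ uniform on $[0,1]^n$.

The Wasserstein-1 and total variation distances are $\mathcal W$ and $\mathrm{TV}$. The standard normal law and its density are both written $\gamma$. A sum of $k$ independent uniforms on $[0,1]$ is written $V_k$, and its density is the B-spline $B_k$. Constants $c,C>0$ may change between occurrences.

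**The generation problem.** Given a law $\mu$ on $\mathbb R^d$ and $n\ge d$, we seek the smallest distance between $\mu$ and $\nu_G$. Let $\mathcal N(n,D,w)$ be the class of generators with $D$ layers of width at most $w$, followed, only when $d\ge2$, by one layer of width $2d(d+2)$. Put
$$r=n-d+1,\qquad m=nD,\qquad p=m(r+1).$$

**Regular densities.** We call $\mu$ *regular* in either of two cases.

(a) It has finite moments of all orders and a positive $C^\infty$ density $\rho$ on $\mathbb R^d$ such that, for some $a\ge0$ and all multi-indices $\alpha$,
$$|\partial^\alpha\rho(x)|\le C_\alpha(1+|x|)^{a|\alpha|}\rho(x).$$

(b) It is supported on a closed box, on which its density is positive and $C^\infty$.

**Example 1.** Every finite mixture of nondegenerate Gaussians is regular, with $a=1$.

**Example 2.** A Gibbs density proportional to $e^{-H}$ is regular if $H$ is a polynomial and $H(x)\ge|x|$ for large $|x|$.

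## 3 Using Noise to Improve Generation

The construction has three steps.

1. A triangle wave with teeth of unequal lengths splits a uniform variable into a discrete *digit* and an independent new uniform. Composing such waves, as in [9], turns $n$ inputs into $nD$ independent digits and $n$ uniforms. Each digit takes about $w$ values and has a law of our choice.
2. Placed at successive scales, the digits sample a smooth univariate density on a grid of spacing $h\approx w^{-nD}$. Adding $h$ times a sum of $r$ uniforms turns the grid law into a spline with Wasserstein error $O(h^{r+1})$.
3. A Fourier expansion writes a multivariate density as a mixture of folded plane waves. A plane wave varies in only one direction. All digits can be spent on that direction, while the other $d-1$ uniforms fill its level sets exactly.

Thus a noise coordinate both refines the grid and raises the order of the spline. These effects multiply, which explains the quadratic exponent.

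Several ingredients have precedents. The compatibility of cosines with triangle waves, and the use of fractional moments to budget units among Fourier modes, appear in Bresler and Nagaraj [10]. Reusing a uniform after a discrete choice is a classical sampling device [11]. Step 2 relies on spline quasi-interpolation [12]. Section 8 adds discrete Gaussians at geometric scales, as in lattice sampling [13].

## 4 Main Results

**Theorem 1.** *Let $\mu$ be regular on $\mathbb R^d$, and let $n\ge d$ and $D\ge2$. There is $C=C(\mu,n,D)$ such that for every $w\ge1$ some $G\in\mathcal N(n,D,w)$ satisfies*
$$\mathcal W(\nu_G,\mu)\le Cw^{-nD(n-d+2)},\qquad \mathrm{TV}(\nu_G,\mu)\le Cw^{-nD(n-d+1)}.$$

**Remark 1.** For $\mu=\gamma$ and $D=1$, the same bounds hold up to a power of $\log w$ (Section 6.1). We do not treat $D=1$ for $d\ge2$.

The next theorem shows that both rates are optimal for individual targets.

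**Theorem 2.** *Let $n\ge d$. Suppose that on some open cube $\mu$ has a $C^r$ density that is not a polynomial of degree at most $n-d$. There is $c=c(\mu,n)>0$ such that every generator with widths $w_1,\dots,w_L$ satisfies*
$$\mathcal W(\nu_G,\mu)\ge c\prod_{l=1}^L(2w_l+1)^{-n(n-d+2)},\qquad \mathrm{TV}(\nu_G,\mu)\ge c\prod_{l=1}^L(2w_l+1)^{-n(n-d+1)}.$$

**Remark 2.** The hypothesis holds for every regular density of type (a). The final narrow layer of $\mathcal N(n,D,w)$ changes only the constant, so Theorems 1 and 2 match. We do not know whether that layer can be removed when $d\ge2$.

We now let the depth vary. Let $N(n,\epsilon)$ be the least size of a generator with $n$ inputs and $\mathcal W(\nu_G,\gamma)\le\epsilon$.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $n\ge1$ and $\ell=\log(1/\epsilon)\ge2$,*
$$\frac{c\,\ell}{n}-n\ \le\ N(n,\epsilon)\ \le\ C\Big(\frac{\ell}{n}+\sqrt\ell\,\log\ell\Big).$$

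**Remark 3.** For small $\epsilon$, this gives $N(n,\epsilon)=\Theta(\ell/n)$ uniformly over $n\le\sqrt\ell/\log\ell$. The case $n=1$ closes the gap in [1]. The least total number of nodes, $\min_n\,(n+N(n,\epsilon))$, lies between $c\sqrt\ell$ and $C\sqrt\ell\log\ell$. These statements count units and place no limit on the precision of the weights.

## 5 Technical Results

Call a law, in any output dimension, *$(D,w)$-attainable* if it is a limit in both $\mathcal W$ and $\mathrm{TV}$ of laws of generators with $n$ inputs and $D$ layers of width at most $w$. Affine images of attainable laws are attainable.

### 5.1 Digits from Triangle Waves

**Lemma 1 (Digits).** *Let $Z_1,\dots,Z_{nD}$ take at most $A$ values each, and let $U'_1,\dots,U'_n$ be uniform on $[0,1]$, all independent. The law of $(\sum_jZ_j,U'_1,\dots,U'_n)$ is $(D,3nA+2)$-attainable.*

*Proof.* Given a digit $Z$, partition $[0,1]$ into intervals whose lengths are its nonzero probabilities. Let $z$ be the step function taking the corresponding values. Let $T$ map each interval affinely onto $[0,1]$, alternately increasing and decreasing. Conditional on any interval, $T(U)$ is uniform. Hence $z(U)$ has the law of $Z$, and $T(U)$ is an independent uniform.

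The function $T$ is continuous with at most $A$ pieces. Replacing the jumps of $z$ by steep ramps gives a continuous function with at most $2A$ pieces and the same bound, equal to $z$ outside a set of arbitrarily small measure. One layer of $3A$ units computes both functions. Apply this to all $n$ coordinates in each layer, passing on the new uniforms and carrying the running sum in two units. ∎

**Lemma 2 (Mixtures).** *Let $D\ge2$, and let finitely many laws $\nu_j$ on the same space be $(D,w_j)$-attainable. If $q_j>0$ and $\sum q_j\le1$, then $\sum q_j\nu_j+(1-\sum q_j)\delta_0$ is $(D,\sum(w_j+2))$-attainable.*

*Proof.* We may assume that each $\nu_j$ is the law of a generator. Choose intervals $I_j\subseteq[0,1]$ of lengths $q_j$ with disjoint interiors. Run the generators in parallel, rescaling the first input of the $j$th from $I_j$ to $[0,1]$.

Two first-layer units compute $\operatorname{dist}(u_1,I_j)$, and one unit per layer carries it forward. In the last layer of the $j$th generator, add a constant unit to supply its output bias. Then subtract $\Lambda\operatorname{dist}(u_1,I_j)$ from all its last-layer preactivations. This changes nothing when $u_1\in I_j$. At any other input it makes the output zero once $\Lambda$ is large. The outputs are bounded uniformly in $\Lambda$, so the law of their sum converges as claimed. ∎

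### 5.2 Smooth Densities as Sums of Digits

**Lemma 3 (Residues).** *Let $V$ be a sum of $k$ independent bounded variables. Suppose that, modulo $\lambda$, each is uniform on the same closed subgroup of $\mathbb R/\lambda\mathbb Z$. Then $V\bmod\lambda$ is uniform on that subgroup, and*
$$\mathbb E[P(V)\mid V\bmod\lambda]=\mathbb EP(V)$$
*for every polynomial $P$ of degree less than $k$.*

*Proof.* Expand $P(V)$ in the summands. Each monomial omits a summand. Because that summand is uniform modulo $\lambda$, the residue of $V$ is uniform and independent of the other summands. ∎

We use this together with the following identity. If a measure gives mass $h\phi(jh)$ to each point $jh$, its convolution with the law of $hV_k$ has density
$$\sum_j\phi(jh)B_k(x/h-j)=\mathbb E\big[\phi(x-hV_k)\,\big|\,V_k\equiv x/h \pmod 1\big].\tag{1}$$

For $K\ge1$, call a probability density a *$K$-window* if it equals $\psi^p$ for some $\psi\ge0$ supported in $[0,2]$ with $\|\psi\|_{C^{2p}(\mathbb R)}\le K$.

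**Lemma 4 (Sums of digits).** *Let $g$ be a $K$-window, let $b\ge2$ be an integer, and put $h=b^{-m}$. There are independent $Z_1,\dots,Z_m$, each taking at most $pb$ values, such that the law $\nu$ of the independent sum $\sum_jZ_j+hV_r$ satisfies*
$$\mathrm{TV}(\nu,g)\le CK^ph^r,\qquad \mathcal W(\nu,g)\le CK^ph^{r+1}.$$
*The constant depends only on $m$ and $r$.*

The proof is in Appendix A.1.

### 5.3 Mixtures of Cosines

Take a smooth $\psi_0\ge0$ that is positive exactly on $(0,2)$, and set
$$\chi=\psi_0^p\Big/\sum_{k\in\mathbb Z}\psi_0(\cdot+k)^p.$$
The integer translates of $\chi$ sum to one, and $\chi^{1/p}$ is smooth. The functions
$$\chi_j(y)=\chi\Big(\log\frac{y}{1-y}-j\Big),\qquad j\in\mathbb Z,$$
form a partition of unity on $(0,1)$. The support $J_j$ of $\chi_j$ has length, and distance to $\{0,1\}$, of order $e^{-|j|}$. After $J_j$ is rescaled to unit length, the derivatives of $\chi_j^{1/p}$ of any fixed order are bounded uniformly in $j$.

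A *tile* is a probability measure on a box whose density, after the box is rescaled to $[0,1]^d$, is
$$1+a\prod_{i\in S}\cos(\pi y_i),\qquad \emptyset\ne S\subseteq\{1,\dots,d\},\quad |a|\le\tfrac12.$$

**Lemma 5 (Tiles).** *Every regular $\mu$ is a countable mixture $\sum_jq_j\mu_j$ of tiles. Here $\mu_j$ is supported within distance $R_j\ge1$ of the origin, and*
$$\sum_j(q_jR_j)^\theta<\infty\quad\text{for every }\theta>0.\tag{2}$$

The proof is in Appendix A.2.

## 6 Proof of Theorem 1

A *$K$-slab* is the product of a $K$-window and the uniform law on $[0,1]^{d-1}$. We first distribute the available width over a mixture of affine images of slabs.

**Lemma 6.** *Let $\lambda=\sum_jq_j(A_j)_\#\lambda_j$, where the $\lambda_j$ are $K$-slabs with a common $K$. Suppose that the coefficients of the affine maps $A_j$ are $O(R_j)$, with $R_j\ge1$, and that (2) holds. If $D\ge2$, some $(D,w)$-attainable law is within $Cw^{-mr}$ of $\lambda$ in $\mathrm{TV}$ and within $Cw^{-p}$ in $\mathcal W$.*

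*Proof.* Lemma 1 supplies $m$ digits and $n=r+(d-1)$ uniforms. Use the digits and $r$ uniforms as in Lemma 4, and use the other uniforms as the last $d-1$ coordinates. Thus every $K$-slab is approximated by a $(D,Cb)$-attainable law with error $Cb^{-e}$, where $e=mr$ for $\mathrm{TV}$ and $e=p$ for $\mathcal W$.

For $B>0$, put $\beta_j=B(q_jR_j)^{1/(2p)}$. Approximate each of the finitely many components with $\beta_j\ge2$ using $b=\lfloor\beta_j\rfloor$. Replace the other components by $\delta_0$. By Lemma 2 and (2), the resulting mixture is attainable with width at most $C\sum_j\beta_j\le C'B$.

A retained component contributes at most $Cq_jR_j\beta_j^{-e}$ to the error. A discarded one contributes at most $Cq_jR_j$, which obeys the same bound because $\beta_j<2$. The total is at most
$$CB^{-e}\sum_j(q_jR_j)^{1-e/(2p)}\le CB^{-e},$$
since $1-e/(2p)\ge1/2$. Take $B=w/C'$. ∎

It remains to express tiles through slabs. Passing from an attainable law to an actual generator at most doubles the final bounds.

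### 6.1 $d=1$

On $(0,1)$ we have
$$1+a\cos\pi y=\sum_j\chi_j(y)(1+a\cos\pi y).$$
The $j$th term has mass of order $e^{-|j|}$. After normalizing it and rescaling $J_j$ to $[0,2]$, it is a $K$-window with $K$ independent of $j$ and $a$. Splitting every tile of Lemma 5 in this way preserves (2), so Lemma 6 proves the theorem.

For Remark 1, let $R=\sqrt{4p\log b}$ and $\Gamma\sim\gamma$. Multiply the density of $1+\Gamma/(2R)$ by the $p$th power of a fixed smooth cutoff that is supported in $[0,2]$ and equals one on $[1/2,3/2]$. After normalization this is a window with $K=R^{O(1)}$, and the law has changed by $O(b^{-2p})$ in both distances. Apply Lemmas 1 and 4 and undo the rescaling. No mixture is used, so this works for $D=1$.

### 6.2 $d>1$

Consider a tile, with coordinates labelled so that $1\in S$. Let $(t,U_2,\dots,U_d)$ be the slab with window $\chi(t)(1+a\cos2\pi t)$. Set
$$Y_1=t-\sum_{i\in S\setminus\{1\}}U_i,\qquad Y_i=U_i\quad(i\ge2).$$
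Then $Y\bmod1$ has density $1+a\cos(2\pi\sum_{i\in S}y_i)$ on the torus.

Apply the triangle wave $\tau(y)=2\operatorname{dist}(y,\mathbb Z)$ to each coordinate. The preimages of $x_i$ modulo one are $\pm x_i/2$, so the resulting density is
$$2^{-d}\sum_{s\in\{\pm1\}^d}\Big(1+a\cos\Big(\pi\sum_{i\in S}s_ix_i\Big)\Big)=1+a\prod_{i\in S}\cos\pi x_i.$$
This is the tile in its rescaled coordinates.

We next check that one narrow layer can perform this fold for all tiles. Every $Y_i$ lies in $[1-d,2]$. Put $e_0=2$ and $e_k=4(-1)^k$ for $k\ge1$. If the $i$th side of the tile is $[x_i^0,x_i^0+l_i]$, the required output coordinate is
$$x_i^0+l_i\tau(Y_i)=\sigma(x_i^0)-\sigma(-x_i^0)+\sum_{k=0}^{2d+1}e_k\,\sigma\big(l_i(Y_i+d-1-k/2)\big).$$
The $2d(d+2)$ preactivations are affine functions of the slab. For the $j$th tile their coefficients are $O(R_j)$. The output weights do not depend on the tile.

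Hence $\mu=\Theta_\#\lambda$, where $\lambda$ satisfies Lemma 6 and $\Theta$ is a fixed linear map composed with $\sigma$. Apply $\Theta$ to the generator for $\lambda$. This does not increase $\mathrm{TV}$, and it multiplies $\mathcal W$ by at most a constant. ∎

## 7 Proof of Theorem 2

We show that $\nu_G$ is piecewise polynomial and count the hyperplanes separating its pieces. The use of the divergence theorem below is the standard recurrence for polyhedral splines [14].

**Lemma 7.** *There is a family of at most*
$$M=3^n\prod_l\min\{3^{w_l},(2w_l+1)^n\}$$
*hyperplanes in $\mathbb R^d$ such that $\int\partial^\alpha\varphi\,d\nu_G=0$ whenever $|\alpha|=r$ and $\varphi$ is smooth with compact support disjoint from these hyperplanes.*

*Proof.* Partition $[0,1]^n$ into *cells* according to the open face of the cube containing the point and the signs, in $\{-,0,+\}$, of all preactivations. The number $s(w,n)$ of sign vectors of $w$ affine functions on $\mathbb R^n$ satisfies $s(w,n)\le s(w-1,n)+2s(w-1,n-1)$. Therefore
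$$s(w,n)\le\sum_{i\le n}2^i\binom wi\le\min\{3^w,(2w+1)^n\}.$$
Fixing the signs in earlier layers makes the next preactivations affine. Hence there are at most $M$ cells. Each is a relatively open polytope, and $G$ is affine on its closure. Its open facets are also cells: they are obtained by changing some strict inequalities to equalities, under which all the affine formulas remain valid.

Call a cell $F$ *thin* if $G(F)$ lies in a hyperplane, and choose one such hyperplane for each thin cell. Let $\nu_F$ be the image under $G$ of the volume measure on $F$. If $F$ is not thin, then for each $i$ some vector $v$ parallel to $F$ is sent to the $i$th coordinate vector by the linear part of $G|_F$. The divergence theorem gives
$$\int\partial_i\varphi\,d\nu_F=\int_F\partial_v(\varphi\circ G)=\sum_{F'}\langle v,\mathbf n_{F'}\rangle\int\varphi\,d\nu_{F'},$$
where $F'$ ranges over the facets and $\mathbf n_{F'}$ is the outward normal.

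Now $\nu_G$ is the sum of $\nu_F$ over the $n$-dimensional cells. Apply the identity $r$ times, discarding thin cells because they contribute zero. The remaining cells have dimension $n-r=d-1$, so they too are thin. ∎

Let $\rho$ be the density in Theorem 2. For some $|\alpha|=r$, the derivative $\partial^\alpha\rho$ has constant sign and is bounded away from zero on a closed cube $Q$. Divide $Q$ into $k^d$ equal cubes of side $h$. A hyperplane meets $O_d(k^{d-1})$ of them. Taking $k$ to be a large constant multiple of $M$, at least half of them avoid all hyperplanes of Lemma 7.

Fix a nonzero smooth $\beta\ge0$ supported in the open unit cube. Put
$$\varphi(x)=h^r\sum_z\beta\big((x-z)/h\big),\qquad f=\partial^\alpha\varphi,$$
where $z$ ranges over the lower corners of those cubes. Then $\|f\|_\infty\le C$, the function $f$ is $C/h$-Lipschitz, and $\int f\,d\nu_G=0$. Integration by parts gives
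$$\Big|\int f\,d\mu\Big|=\int\varphi\,|\partial^\alpha\rho|\ge ch^r.$$
Thus $\mathrm{TV}\ge ch^r$ and $\mathcal W\ge ch^{r+1}$. Since $h\asymp1/M$, the theorem follows. ∎

## 8 Proof of Theorem 3

All constants in this section are absolute, and $\Gamma\sim\gamma$.

### 8.1 Lower bound

By Lemma 7, the distribution function of $\nu_G$ is piecewise polynomial of degree at most $n$, with at most $M=3^{N+n}$ breakpoints. Let $k\in\{n,n+1\}$ be even. For $|x|\le(k+1)^{-1/2}$, Fourier inversion gives
$$|\gamma^{(k)}(x)|=\frac{|\mathbb E\,\Gamma^k\cos(\Gamma x)|}{\sqrt{2\pi}}\ge\frac{(k-1)!!}{\sqrt{2\pi}}\Big(1-\frac{(k+1)x^2}2\Big)\ge\frac16.$$
Put $h=M^{-1}(k+2)^{-3/2}$. This range of $x$ contains an open interval $I$ of length $(k+2)h$ without breakpoints.

Let $E$ be the difference of the distribution functions of $\nu_G$ and $\gamma$. Within $I$, its $(k+1)$st finite difference with step $h$ has magnitude at least $h^{k+1}/6$. Integrating over the first subinterval of length $h$ gives
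$$2^{k+1}\mathcal W(\nu_G,\gamma)=2^{k+1}\|E\|_1\ge h^{k+2}/6.$$
Taking logarithms yields $\ell\le Cn(N+n)$, as required.

### 8.2 Upper bound

We use one digit with very many values and a closed-form distribution function, together with a few tabulated digits. Write $\phi_X$ for the characteristic function of $X$. Let $L=\log(U/(1-U))$ be a logistic variable. Its density is $(2\cosh(x/2))^{-2}$, and $\phi_L(\xi)=\pi\xi/\sinh(\pi\xi)$.

**Lemma 8.** *Let $\eta>0$, $k\ge1$ and $Z=\lfloor L/\eta\rfloor$. There is a uniform $U'$, independent of $Z$, such that a network of constant width and depth $O(k)$ computes $(Z,U')$ from $U$, except with probability at most $3\exp(-2^{k-1}\eta)$.*

*Proof.* Put $q=e^\eta$. We find $Z$ by binary search, a device also used in [1]. Maintain the four quantities
$$U,\qquad z,\qquad \alpha=q^{-z}U,\qquad \beta=q^z(1-U),$$
starting at $z=-2^{k-1}$. For $j=k-1,\dots,0$, test whether $q^{-2^j}\alpha\ge1-U$. If so, add $2^j$ to $z$, divide $\alpha$ by $q^{2^j}$, and multiply $\beta$ by $q^{2^j}$. The search ends at $z=Z$ whenever $|L|<2^{k-1}\eta$.

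Each step takes $O(1)$ units. A steep ramp computes the test bit $t$ outside a set of arbitrarily small probability. The updates use $tx=\sigma(x-B(1-t))$, valid for $0\le x\le B$.

Let $F_z=q^z/(1+q^z)$. Given $Z=z$, the variable $U$ is uniform on $[F_z,F_{z+1})$. Hence
$$U'=\frac{U-F_Z}{F_{Z+1}-F_Z}$$
is an independent uniform. When the search succeeds, substitution gives
$$U'=\frac{\alpha+qU-(1-U)-q\beta}{q-1},$$
which is affine in the maintained quantities. ∎

**Lemma 9.** *Let $R$ exceed an absolute constant. Let $\Psi$ be even, real on the real axis, and analytic on $|z|\le R$, with $\Psi(0)=1$ and $|\Psi-1|\le1/2$. Some random variable $Y$ with at most $R^2$ values satisfies*
$$\phi_Y(\xi)=e^{-\xi^2/2}\Psi(\xi)+O(e^{-cR^2})\qquad(|\xi|\le R/2).$$

The proof is in Appendix A.3.

**The logistic term.** We may assume $n\le\ell$ by ignoring surplus inputs. Let $R=C_1\sqrt\ell$, with $C_1$ large, and let $\eta=n^{-1}e^{-R^2/n}$.

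Let $g$ be the density of $L-\eta V_1$, with independent terms. Then $\Pr(Z=j)=\eta g(j\eta)$. Cauchy's estimate for the logistic density on discs of radius one gives $|g^{(n)}(x)|\le C\,n!\,e^{-|x|}$. By (1), Lemma 3 and Taylor's theorem, the density of $\eta(Z+V_n)$ differs from $\mathbb Eg(x-\eta V_n)$ by at most $C(n\eta)^ne^{-|x|}$. Consequently
$$\zeta'=\eta\big(Z+V_n-(n-1)/2\big)$$
is within $Ce^{-R^2}$ in $\mathrm{TV}$ of $\zeta=L+\Delta$. Here $\Delta$ is an independent centered sum of $n+1$ uniforms scaled by $\eta$, so it is symmetric and $|\Delta|\le1$.

**The Gaussian terms.** There is $c_0>0$ such that $|\phi_\zeta(z)-1|\le1/3$ for complex $|z|\le c_0$. Put $s=c_0/R$. Apply Lemma 9 with $\Psi(z)=1/\phi_\zeta(sz)$ to obtain $Y_0$. Apply it with $\Psi=1$ to obtain $Y_1,\dots,Y_J$, where $J=\lceil2\log_2R\rceil+1$. With all terms independent, set
$$X=\sum_{j=0}^J2^{-j}Y_j+s\zeta,\qquad v=\sum_{j=0}^J4^{-j}.$$
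We estimate $\phi_X$ in three ranges.

- For $|\xi|\le R/2$, Lemma 9 gives $\phi_X(\xi)=e^{-v\xi^2/2}+O(Je^{-cR^2})$.
- For $R/2<|\xi|\le2^{J-1}R$, some $1\le j\le J$ has $R/4<2^{-j}|\xi|\le R/2$. The corresponding factor gives $|\phi_X(\xi)|\le Ce^{-cR^2}$.
- For $|\xi|>2^{J-1}R\ge R^3$, the logistic factor gives $|\phi_X(\xi)|\le Ce^{-s|\xi|}$.

It follows that $\int|\phi_X(\xi)-e^{-v\xi^2/2}|\,d\xi\le Ce^{-cR^2}$. By Fourier inversion, the density of $X/\sqrt v$ is uniformly within $Ce^{-cR^2}$ of $\gamma$. Since $\gamma$ has mass $O(e^{-R^2/2})$ outside $[-R,R]$, the same bound holds in $\mathrm{TV}$ after decreasing $c$. It still holds when $\zeta$ is replaced by $\zeta'$.

**The network.** We use the following result of [15], in the form stated in [16, Lemma 4.2]. A continuous piecewise affine function on $[0,1]$ with at most $6A^2$ breakpoints is computed there exactly by two ReLU layers of width $6A+2$.

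The two functions in the proof of Lemma 1 therefore extract any $Y_j$, together with a new uniform, using $O(R)$ units. Extract $Y_0,\dots,Y_J$ in turn from the first input. Apply Lemma 8 to the remaining uniform, taking the least $k$ with $2^{k-1}\eta\ge R^2$. Finally, set $V_n=U'+U_2+\dots+U_n$. Carrying the two running sums costs $O(1)$ units per layer. The total size is
$$O(RJ+k)=O\big(R\log R+R^2/n+\log(nR)\big)=O\big(\sqrt\ell\log\ell+\ell/n\big).$$

With sufficiently steep ramps, the output law is within $Ce^{-cR^2}$ of $\gamma$ in $\mathrm{TV}$. Clip the output to $[-R,R]$ using two more units. Its Wasserstein error is then at most $CRe^{-cR^2}+\mathbb E(|\Gamma|-R)_+$, which is below $\epsilon$ when $C_1$ is large. ∎

## References

[1] B. Bailey and M. Telgarsky. Size-noise tradeoffs in generative networks. *NeurIPS*, 2018.

[2] D. Perekrestenko, L. Eberhard and H. Bölcskei. High-dimensional distribution generation through deep neural networks. *Partial Differential Equations and Applications*, 2021.

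[3] Y. Yang, Z. Li and Y. Wang. On the capacity of deep generative networks for approximating distributions. *Neural Networks*, 2022.

[4] L. Huang, L. Pang, T. Wang and J. Lin. Rate-optimal all-time Wasserstein generation by fixed ReLU recurrences. arXiv:2612.36284, 2026.

[5] J. Zech and Y. Marzouk. Sparse approximation of triangular transports, Part I: The finite-dimensional case. *Constructive Approximation*, 2022.

[6] I. Safran and O. Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. *ICML*, 2017.

[7] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

[8] P. Petersen and F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Networks*, 2018.

[9] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[10] G. Bresler and D. Nagaraj. Sharp representation theorems for ReLU networks with precise dependence on depth. *NeurIPS*, 2020.

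[11] L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

[12] I. J. Schoenberg. Contributions to the problem of approximation of equidistant data by analytic functions. *Quarterly of Applied Mathematics*, 1946.

[13] D. Micciancio and M. Walter. Gaussian sampling over the integers: Efficient, generic, constant-time. *CRYPTO*, 2017.

[14] C. de Boor and K. Höllig. Recurrence relations for multivariate B-splines. *Proceedings of the AMS*, 1982.

[15] I. Daubechies, R. DeVore, S. Foucart, B. Hanin and G. Petrova. Nonlinear approximation and (deep) ReLU networks. *Constructive Approximation*, 2022.

[16] Y. Yang. On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. arXiv:2409.00901, 2024.

## A Supplementary Material

### A.1 Sums of Digits: Proof of Lemma 4

In this proof, $O(\cdot)$ hides a factor $C(m,r)K^p$. Note that $b^{-p}=h^{r+1}$.

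**The fine digits.** Let $\zeta$ be a sum of $p$ independent variables uniform on $h\mathbb Z\cap[0,1/b)$. Expanding each in base $b$ gives $\zeta=Z_2+\dots+Z_m$. Here $b^jZ_j$ is a sum of $p$ uniform elements of $\{0,\dots,b-1\}$. These digits are independent and take at most $pb$ values each.

**The leading digit.** Put $\kappa=\zeta+hV_r$, so that $0\le b\kappa\le2p$. Define $c_j$ and $\tilde g$ by
$$\frac1{\mathbb Ee^{-zb\kappa}}=\sum_{j\ge0}c_jz^j,\qquad \tilde g=\sum_{j<p}c_jb^{-j}g^{(j)}.$$
We have $c_0=1$, $|c_j|\le C$ for $j<p$, and $\|\tilde g\|_{C^{p+1}}=O(1)$. Expand $g^{(j)}(x-\kappa)$ with a remainder of order $p-j$. By the definition of $c_j$, all derivatives of orders $1,\dots,p-1$ cancel, leaving
$$\mathbb E\tilde g(x-\kappa)=g(x)+O(b^{-p}).\tag{3}$$

Since $g=\psi^p$, Leibniz's rule gives $|g^{(j)}|\le CK^j\psi^{p-j}$ for $1\le j<p$. Young's inequality then gives
$$|c_j|b^{-j}|g^{(j)}|\le g/p+O(b^{-p}).$$
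Hence $\tilde g\ge-O(b^{-p})$. Give each $y\in b^{-1}\mathbb Z$ the mass
$$\omega(y)=b^{-1}\max(\tilde g(y),0)=b^{-1}\big(\tilde g(y)+O(b^{-p})\big).$$
Fewer than $2b\le pb$ points have positive mass. The law of $Z_1$ will be $\omega$ normalized.

**Adding the fine digits.** For $x\in h\mathbb Z$, the event $\zeta\equiv x\pmod{1/b}$ has probability $bh$. Thus $\omega*\mathrm{Law}(\zeta)$ gives $x$ the mass
$$h\Big(\mathbb E\big[\tilde g(x-\zeta)\mid\zeta\equiv x \pmod{1/b}\big]+O(b^{-p})\Big)=h\big(g_1(x)+O(b^{-p})\big),$$
where $g_1(x)=\mathbb E\tilde g(x-\zeta)$. The equality uses Lemma 3 on the Taylor polynomial of degree $p-1$, whose remainder is $O(b^{-p})$.

**Adding the uniforms.** Let $f$ be the density of $\omega*\mathrm{Law}(\kappa)$. Apply (1) and expand $g_1$ to degree $r$. By Lemma 3, conditioning changes none of the terms of degree below $r$. Together with (3), this gives
$$f(x)=g(x)+h^rg_1^{(r)}(x)\,\beta(x/h)+O(h^{r+1}),$$
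where
$$\beta(y)=\frac{(-1)^r}{r!}\Big(\mathbb E\big[V_r^r\mid V_r\equiv y \pmod 1\big]-\mathbb EV_r^r\Big).$$
The function $\beta$ is bounded and periodic with mean zero, so it has a bounded antiderivative. The functions $f,g,g_1$ are supported in $[0,p+2]$. Therefore $\|f-g\|_1=O(h^r)$, and integration by parts gives
$$\sup_x\Big|\int_{-\infty}^x(f-g)\Big|=O(h^{r+1}).$$

In particular, $\omega$ has mass $1+O(h^{r+1})$. If this mass is at least $1/2$, normalizing preserves both estimates, which are the required $\mathrm{TV}$ and $\mathcal W$ bounds. Otherwise $K^ph^{r+1}\ge c$, and the lemma holds trivially with $Z_1=0$. ∎

### A.2 Mixtures of Cosines: Proof of Lemma 5

**An expansion on the unit cube.** Fix a smooth $\vartheta$ on $[0,1]$ that equals one near $0$ and zero near $1$. For smooth $f$, define
$$P_*f=f(0)\vartheta+f(1)(1-\vartheta),\qquad P_jf=\chi_j\,(f-P_*f)\quad(j\in\mathbb Z),$$
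and put $J_*=[0,1]$. These functions sum to $f$ on $(0,1)$.

For $j\in\mathbb Z\cup\{*\}$, the function $P_jf$ is supported on $J_j$, and its derivatives of positive order vanish at both endpoints. Since $f-P_*f$ vanishes at $0$ and $1$, the $C^s$ norm of $P_jf$, after rescaling $J_j$ to unit length, is at most $C_s|J_j|\,\|f\|_{C^s}$ for every $s\ge1$.

On $[0,1]^d$, apply these operators in each variable. Each resulting function lives on a box $J=J_{j_1}\times\dots\times J_{j_d}$ and has a smooth even periodic extension from it. Expanding in cosine series gives, almost everywhere,
$$f=\sum_{J,k}c_{J,k}\,\phi_{J,k},\qquad \phi_{J,k}=\mathbf 1_J\prod_i\cos(\pi k_iy_i),$$
where $y$ denotes the rescaled coordinates of $J$ and $k\in\mathbb Z_{\ge0}^d$. Integration by parts gives
$$|c_{J,k}|\le C_s\,|J|\prod_i(1+k_i)^{-s}\,\|f\|_{C^{ds}}.\tag{4}$$

If $\|f\|_{C^{2d}}$ is small enough, then $\sum|c_{J,k}|\le1/2$, and
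$$1+f=\Big(1-2\sum|c_{J,k}|\Big)+\sum2|c_{J,k}|\Big(1+\tfrac12\operatorname{sign}(c_{J,k})\,\phi_{J,k}\Big).$$
Each function $1\pm\frac12\phi_{J,k}$ is a nonnegative combination of at most $2d+\prod_i(1+k_i)$ tiles, of total mass at most $3/2$. Indeed, the complement of $J$ splits into at most $2d$ boxes, and $J$ splits into boxes on which each nonconstant cosine runs through half a period.

The volumes $|J|$ decay geometrically in their indices, and (4) holds for every $s$. Hence, for each $\theta>0$, the $\theta$th powers of the tile weights have a finite sum, bounded in terms of finitely many derivatives of $f$.

**Localization.** In case (b), divide the support into finitely many small boxes $Q$. Apply the expansion to $f=\rho/\rho(x_Q)-1$ in the rescaled coordinates of $Q$, where $x_Q$ is its center.

In case (a), divide each unit cube $z+[0,1]^d$, $z\in\mathbb Z^d$, into cubes $Q$ of side comparable to $\delta(1+|z|)^{-a}$. For small fixed $\delta$, the bound on $\nabla\log\rho$ gives $\rho/\rho(x_Q)\in[1/2,2]$ on $Q$. Regularity then shows that the rescaled functions $f=\rho/\rho(x_Q)-1$ have $C^{2d}$ norm $O(\delta)$, and that every fixed $C^s$ norm is bounded uniformly in $Q$.

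The tiles in $Q$ therefore contribute at most $C_\theta\big((1+|z|)\mu(Q)\big)^\theta$ to (2). Each unit cube contains polynomially many cubes $Q$ in $|z|$. By the moment assumption, $\mu(Q)$ decays faster than every power of $|z|$. The sum converges. ∎

### A.3 Gaussian Digits: Proof of Lemma 9

Let $P(z)=1+\sum_{j=1}^kc_jz^j$ be the Taylor polynomial of $\Psi$ of degree $k=\lfloor R^2/16\rfloor$. Cauchy's estimate gives $|c_j|\le R^{-j}/2$, and hence $|P-\Psi|\le2^{-k}$ on $|z|\le R/2$.

Let $g$ be the real function whose Fourier transform is $\hat g(\xi)=e^{-\xi^2/2}P(\xi)$. Shifting the contour in the inversion formula gives
$$g(x)=\gamma(x)\,\mathbb EP(\Gamma-ix).$$
Since $\mathbb E|\Gamma-ix|^j\le(\sqrt j+|x|)^j$, we obtain $|g(x)/\gamma(x)-1|\le1/2$ for $|x|\le R/4$. In particular, $g$ is positive there. For $|x|\ge R/4$,
$$\max\{|g(x)|,|\hat g(x)|\}\le(k+1)(1+|x|/R)^ke^{-x^2/2}\le(k+1)e^{-x^2/4}.\tag{5}$$

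Put $\delta=2\pi/R$. Poisson summation gives
$$\delta\sum_{x\in\delta\mathbb Z}g(x)e^{i\xi x}=\sum_{j\in\mathbb Z}\hat g(\xi+jR).$$
Suppose $|\xi|\le R/2$. By (5), deleting the terms $|x|>R/4$ on the left and the terms $j\ne0$ on the right changes each side by $O(e^{-cR^2})$. At most $R^2$ masses $\delta g(x)$ remain, and all are positive. Taking $\xi=0$ shows that they sum to $1+O(e^{-cR^2})$. Normalizing them gives the law of $Y$. ∎
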